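\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\pol{\mathsf{P}}
\def\eps{\varepsilon}
\def\tT{\widetilde T}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{A Square-Root Law for the Number of Linear Charts of a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chart autoencoder represents a data manifold by several encoder--decoder pairs. Schonsheck, Mahan, Klock, Cloninger and Lai proposed taking the encoders to be linear projections, and showed in special cases that far fewer charts than the covering number are then needed. We determine, up to logarithms, how many are needed in general. For a closed $d$-dimensional manifold of reach $\tau$ and volume $N\tau^d$, the standard atlas has about $N$ charts. We prove that for every $d\ge2$, and in any ambient dimension, $O(\sqrt N\log^5N)$ orthogonal projections to $\RR^d$ suffice, with distortion polynomial in $N$. The exponent is sharp for every topological type, including spheres. There are embeddings on which any $c\sqrt N$ linear encoders, with arbitrary decoders, make errors comparable to the diameter on a constant fraction of the data. Curves are harder than manifolds of any higher dimension: their worst case is $\Theta(N/\log N)$. With one extra latent coordinate, $d+1$ linear charts always suffice.
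\end{abstract}

\section{Introduction}

High-dimensional data are often modeled as samples from a manifold of small dimension $d$. A closed manifold has no global coordinate system in $\RR^d$, so chart autoencoders \cite{cae} use several encoders, each with its own decoder, together with a chart predictor that chooses among them. The number of charts is the main structural parameter of such a model.

Schonsheck, Mahan, Klock, Cloninger and Lai \cite{source} observed that an encoder does not have to be nearly isometric. It is enough for it to be bi-Lipschitz on its chart, a requirement they call \emph{finite distortion}. They argued that this has two benefits: the encoders can be linear projections, and the number of charts need not follow the covering number of the manifold. They proved two sufficient conditions, one on the reach and one on the Gauss map, for a given piece of a manifold to be a linear chart.

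This leaves open how far the two benefits can be had together. Let $N=\vol(\M)/\tau^d$, which is comparable to the covering number of $\M$ at the scale of its reach $\tau$. For a general manifold, the conditions of \cite{source} guarantee $O(N)$ linear charts, as does a cover by small balls. Topology, on the other hand, never forces more than $d+1$ charts. We show that for $d\ge2$ the truth is $N^{1/2+o(1)}$.

Our contributions are the following.
\begin{enumerate}
\item For $d\ge2$, every manifold has an atlas of $O(\sqrt N\log^5N)$ linear charts of polynomial distortion. The constants depend only on $d$ (Theorem \ref{thm:upper}).
\item Every closed manifold has embeddings that need $c\sqrt N$ linear encoders, even for rough reconstruction of most of the data by arbitrary decoders (Theorem \ref{thm:lower}).
\item For $d=1$ the worst-case number of linear charts has exact order $N/\log N$ (Theorem \ref{thm:curves}).
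\item The dependence on $N$ disappears when the latent dimension is $d+1$ (Theorem \ref{thm:extra}).
\end{enumerate}

\paragraph{Related Work}
Approximation theory on manifolds usually starts from tangent projections on balls whose radius is a fraction of the reach \cite{shaham,iwenmaggioni}. The generalization bounds for chart autoencoders in \cite{liu} also use an atlas of this size. To our knowledge, $O(N)$ was the best general bound for linear charts, and no lower bound growing with $N$ was known for unrestricted distortion. Paluzo-Hidalgo and Ike \cite{paluzo} give topological lower bounds for atlases with nonlinear encoders. Those bounds do not depend on the embedding. Autoencoders with one linear encoder are studied experimentally in \cite{pottier}.

A single random projection to dimension $O_d(\log N)$ is nearly isometric on $\M$ after scaling \cite{bw}; see \cite{ist} for lower bounds. A generic projection to dimension $d+1$ is injective outside a null set \cite{alberti,bgs}, and Theorem \ref{thm:extra} is a quantitative form of this general position principle. In dimension exactly $d$, different sheets overlap on open sets and general position does not help. Jones \cite{jones} splits a \emph{given} Lipschitz map into bi-Lipschitz pieces after discarding a set with small image. Here we choose the maps, and the sets with small image are the ones we keep.

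Several standard ideas enter the proofs. Collisions are counted by a discrete version of the Kac--Rice formula \cite{aw}. Our incidence bound uses the path counting of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}, in the spirit of the principle that lines with many intersections must cluster \cite{gk}. Removing a cluster by an anisotropic rescaling is a familiar device in work on the Kakeya problem. The lower bounds use Whitney's bump function embedding followed by a Gaussian matrix; related random manifolds appear in \cite{adler}.

\section{Description of the Problem}

Throughout, $\M\subset\RR^D$ is a compact smooth $d$-dimensional submanifold without boundary. Its reach $\tau$ is the supremum of the distances within which points of $\RR^D$ have a unique nearest point on $\M$ \cite{federer}. For $N\ge2$ we say that $\M$ has \emph{size at most $N$} if
\[
\vol(\M)\le N\tau^d\qquad\text{and}\qquad\diam(\M)\le N\tau .
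\]
For connected $\M$, the first condition implies the second up to a constant. We include the second to allow several components. The letters $c,C$ denote positive constants that depend only on $d$.

\begin{definition}
A \textbf{linear chart} of distortion at most $L$ is a relatively open set $U\subset\M$ with an orthogonal projection $\pi$ onto a $d$-dimensional subspace such that
\[
|\pi x-\pi y|\ge |x-y|/L\qquad\text{for all }x,y\in U .
\]
Let $K(\M)$ be the least number of linear charts of finite distortion that cover $\M$. Let $K_d(N)$ be the supremum of $K(\M)$ over all $d$-dimensional $\M$ of size at most $N$, in all ambient dimensions.
\end{definition}

Thus $K(\M)$ is the size of the smallest finite distortion embedding, in the sense of \cite[Definition 4.1]{source}, by linear projections. As in that definition, chart domains need not be connected. The decoder of a chart is the $L$-Lipschitz map $(\pi|_U)^{-1}$.

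\section{Description of the Construction}

This section explains the mechanism informally. The proofs do not depend on it.

\paragraph{Nearly Singular Encoders}
Let $\tau=1$ and suppose that $\M$ has bounded diameter. A chart on which the projection is well conditioned has bounded volume, since its image must fit in a bounded part of $\RR^d$. To do better, we use each projection only where it is \emph{nearly singular}. A Gaussian linear map has Jacobian about $\eps$ on a fraction $\eps$ of $\M$. Counted with multiplicity, the image of that part has volume $\eps^2N$. There is room for it when $\eps\approx N^{-1/2}$, and then about $1/\eps=\sqrt N$ maps should cover $\M$.

The difficulty is that the flattened pieces may all land in the same place.

\paragraph{Example 1}
Take $N$ radial segments $\{tu_j:1\le t\le2\}$ in generic directions $u_j$. A linear functional maps the $j$th segment onto an interval with endpoints $a_j$ and $2a_j$. The short intervals all lie near the origin, and in logarithmic coordinates every interval has the same length. Flattening gains almost nothing.

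\paragraph{Example 2}
Multiply Example 1 by a unit segment in a new direction $v$. The result is a book with $N$ pages, and a Gaussian map to $\RR^2$ fails for the same reason as before. But now there is a remedy. A map that nearly annihilates $v$ turns the pages into thin strips pointing in different directions.

\paragraph{Squeezing}
We show that for $d\ge2$ a shared tangent direction is the only obstruction. If many tangent planes nearly contain one direction, we squeeze that direction and restrict attention to those planes. The loss in volume is repaid by the gain in Jacobian. When no such direction remains, an incidence bound shows that the flattened pieces are spread out. The pages of a book meet in dimension $d-1$, so for curves there is no direction to squeeze.

\section{Theoretical Analysis}

\paragraph{The Square-Root Law}
Our main result holds with no assumption on the topology, the codimension or the Gauss map.

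\begin{theorem}\label{thm:upper}
Let $d\ge2$. Every $d$-dimensional $\M\subset\RR^D$ of size at most $N$ is covered by at most $C\sqrt N\log^5N$ linear charts of distortion at most $N^C$.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\paragraph{Lower Bound for Arbitrary Decoders}
The next theorem applies to approximate reconstruction. The minimum over $i$ allows the best possible chart predictor. Biases and activation functions applied after the linear map can be absorbed in the decoders.

\begin{theorem}\label{thm:lower}
Let $\M_0$ be any closed connected smooth $d$-manifold. For all sufficiently large $N$ there is $\M\subset\RR^D$, diffeomorphic to $\M_0$, of size at most $N$ and with $D\le C\log N$, which has the following property. Let
\[
k\le c\sqrt N\quad\text{if }d\ge2,\qquad k\le cN/\log N\quad\text{if }d=1 .
\]
Then for all linear maps $\mathsf E_1,\dots,\mathsf E_k:\RR^D\to\RR^d$ and all Borel maps $\mathsf D_1,\dots,\mathsf D_k:\RR^d\to\RR^D$,
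\[
\vol\Big\{x\in\M:\ \min_i|\mathsf D_i(\mathsf E_ix)-x|\ge c\diam(\M)\Big\}\ge c\vol(\M).
\]
Moreover, any cover of $\M$ by linear charts of distortion at most $L$ has at least $cN/L^d$ members.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Together the two theorems give, for large $N$,
\[
c\sqrt N\le K_d(N)\le C\sqrt N\log^5N\qquad(d\ge2).
\]
On these manifolds the best reconstruction error stays comparable to the diameter up to $c\sqrt N$ charts, and is zero at $C\sqrt N\log^5N$ charts. This happens even for spheres, which have nonlinear atlases of two charts. The last assertion of Theorem \ref{thm:lower} shows that polynomial distortion cannot be avoided in Theorem \ref{thm:upper}.

\paragraph{Curves}
In dimension one the covering number can always be beaten, but only by a logarithm.

\begin{theorem}\label{thm:curves}
Every one-dimensional $\M$ of size at most $N$ is covered by at most $CN/\log N$ linear charts of distortion at most $N^C$. Hence $K_1(N)=\Theta(N/\log N)$.
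\end{theorem}
\begin{proof}See Appendix \ref{app:curves}.\end{proof}

\paragraph{One Extra Latent Coordinate}
The lower bounds are specific to the intrinsic dimension.

\begin{theorem}\label{thm:extra}
Let $d\ge1$ and let $\M$ have size at most $N$. Then $\M$ is covered by $d+1$ open sets, on each of which an orthogonal projection of rank $d+1$ has lower Lipschitz constant at least $N^{-C}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:extra}.\end{proof}

\section{Conclusion}

Linear encoders of finite distortion always beat the covering number. At the intrinsic latent dimension, the worst case is its square root for $d\ge2$, up to logarithms, while for curves only a logarithm is saved. One more latent coordinate makes the number of charts independent of the geometry.

The upper bounds concern the number of encoders for a known manifold. The chart domains we construct generally have many components, and we do not claim that the decoders or the chart predictor become smaller. It remains open whether the factor $\log^5N$ can be removed, what the exponent is when $D$ is fixed, and how the number of charts trades off against distortion.

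\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

We write $T_x$ for the linear tangent space at $x$, $\Pi_x$ for the orthogonal projection onto it, and $B(z,r)$ for a closed ball. For a linear map $G$ and a $d$-dimensional subspace $T$, let $J(G,T)$ be the factor by which $G$ multiplies $d$-dimensional volume on $T$. The \emph{gap} between two subspaces of equal dimension is the largest distance from a unit vector of one to the other. It is the sine of the largest principal angle.

\paragraph{Facts About Reach}
By \cite[Theorem 4.18]{federer}, $\M$ has reach at least $\tau$ if and only if
\begin{equation}\label{eq:fed}
\dist(y-x,T_x)\le|x-y|^2/(2\tau)\qquad\text{for all }x,y\in\M .
\end{equation}
In that case the following standard estimates hold for $x,y\in\M$, $t\in T_x$ and $r\le\tau/4$ \cite{nsw,al}:
\begin{equation}\label{eq:std}
\|\Pi_x-\Pi_y\|\le\frac{C|x-y|}\tau,\qquad
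\dist(x+t,\M)\le\frac{|t|^2}{2\tau},\qquad
cr^d\le\vol(\M\cap B(x,r))\le Cr^d .
\end{equation}
Consequently, for $z\in\M$ and every $r>0$,
\begin{equation}\label{eq:chord}
\dist(y-x,T_z)\le Cr|x-y|/\tau\qquad\text{for all }x,y\in\M\cap B(z,r).
\end{equation}

\paragraph{Normalization}
We first reduce the ambient dimension, much as in \cite[Lemma 3.3]{filn}. Let $\tau=1$ and fix a small $\gamma=\gamma(d)$. Take a $\gamma^2$-net of $\M$ with at most $CN$ points. Let $F$ be the span of these points and their tangent spaces. The direction of a chord of length at least $\gamma$ is within $2\gamma$ of $F$. The direction of a shorter chord is within $C\gamma$ of $F$, by \eqref{eq:chord}. So projection onto $F$ shortens no chord by more than a factor of $2$. By \eqref{eq:fed}, the image is a submanifold of reach at least $1/4$. Its linear charts pull back to linear charts of $\M$ with at most twice the distortion.

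After rescaling and multiplying $N$ by a constant, we may therefore assume in all upper bounds that $N$ is large and
\[
\tau\ge100,\qquad \vol(\M)\le N,\qquad\diam(\M)\le N,\qquad D\le N .
\]
A standard Gaussian matrix $G$ with $D$ columns and at most $d+1$ rows then has $\|G\|\le N$, except with probability at most $e^{-N}$. We may also work with general linear maps. If $A$ has lower Lipschitz constant $\lambda$ on $U$, then the projection onto its row space has distortion at most $\|A\|/\lambda$ on $U$.

Put $\delta=N^{-b}$, where $b=b(d)$ is large. The symbol $\pol$ denotes a factor of the form $N^C$, with an exponent that may change from line to line but does \emph{not} depend on $b$. Thus any fixed positive power of $\delta$ is smaller than $1/\pol$.

Let $\N$ be a maximal $\delta$-separated subset of $\M$. For $x\in\N$ set
\[
B_x=\M\cap B(x,\delta),\qquad Q_x=\{q\in\M:|q-x|<2\delta\}.
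\]
The sets $B_x$ cover $\M$. By \eqref{eq:std} there is a weight $a_0=c\delta^d\le\delta^d$ such that $a_0|\N|\le N$ and $a_0|\N\cap B(z,r)|\le r^d$ for all $z\in\RR^D$ and $\delta\le r\le1$.

\begin{lemma}\label{lem:det}
Let $G$ be a standard Gaussian $d\times D$ matrix, and let $T,T'$ be $d$-dimensional subspaces.
\begin{enumerate}
\item[(a)] $\PP(J(G,T)\le\alpha)\le C\alpha$. If $\alpha\le1$, then $\PP(\alpha/2\le J(G,T)\le\alpha)\ge c\alpha$.
\item[(b)] If the gap between $T$ and $T'$ is $\theta>0$, and $\alpha,\beta\ge1/N$, then
\[
\PP\big(J(G,T)\le\alpha,\ J(G,T')\le\beta\big)\le C\,\frac{\alpha\beta}{\theta}\log N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_d$ be an orthonormal basis of $T$. Let $\zeta$ be the cross product of $Ge_1,\dots,Ge_{d-1}$, with $\zeta=1$ if $d=1$. Then $J(G,T)=|\langle\zeta,Ge_d\rangle|$. The length $|\zeta|$ is a product of independent chi variables with $2,\dots,d$ degrees of freedom, so $\PP(|\zeta|\le t)\le Ct^2$. In particular $\EE|\zeta|^{-1}\le C$. Conditioning on $\zeta$ gives the upper bound in (a), and restricting to $1\le|\zeta|\le2$ gives the lower bound.

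For (b), choose bases $e_i$ of $T$ and $e_i'$ of $T'$ consisting of principal vectors, with the largest angle last. Then $e_d'=\sqrt{1-\theta^2}\,e_d+\theta f$, where $e_d,f$ are orthonormal and are orthogonal to all $e_i,e_i'$ with $i<d$. Condition on $Ge_i,Ge_i'$ for $i<d$. This fixes both cross products $\zeta,\zeta'$. Revealing $Ge_d$ and then $Gf$ bounds the conditional probability by
\[
\min(1,\alpha/|\zeta|)\,\min\big(1,\beta/(\theta|\zeta'|)\big).
\]
The tail bound for $|\zeta|$ gives $\EE\min(1,\alpha/|\zeta|)^2\le C\alpha^2\log N$ whenever $\alpha\ge1/N$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

A \emph{configuration} $(Y,S,a,\Lambda)$ consists of a nonempty set $Y\subset\N$, a linear map $S:\RR^D\to\RR^D$ with singular values in $[1/N,N]$, and numbers $a>0$, $\Lambda\ge1$, such that
\begin{align}
a\,|\{y\in Y:Sy\in B(z,r)\}|&\le r^d&&\text{for all }z\in\RR^D,\ \delta\le r\le1,\label{eq:frost}\\
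\delta^dJ(S,T_y)&\le\Lambda a&&\text{for all }y\in Y.\label{eq:jac}
\end{align}
For every nonempty $X\subset\N$, the tuple $(X,I,a_0,\Lambda_0)$ with the constant $\Lambda_0=\delta^d/a_0$ is a configuration.

Given a configuration, let $\mu$ be $a$ times counting measure on $Y$, and let $V=\max(1,\mu(Y))$. Write $\tT_y=ST_y$. For distinct $x,y\in Y$ put
\[
R=R(x,y)=|Sy-Sx|,\qquad u=(Sy-Sx)/R,\qquad w(x,y)=\dist(Sx-Sy,\tT_y).
\]
Note that $R\le N^2$. For fixed $y$ and $r\ge1$, the points $Sx$ with $R\le r$ and $w(x,y)\le1/2$ lie in $Cr^d$ unit balls. By \eqref{eq:frost}, these $x$ have measure at most $Cr^d$, and the same holds for $\delta\le r\le1$. Summing over dyadic $r$ gives
\begin{equation}\label{eq:tube}
\sum_{x\in Y:\ R\ge\delta,\ w(x,y)\le1/2}aR^{-d}\le C\log N .
\end{equation}

The proof has three lemmas. The first builds charts from a bound on a collision energy. The second finds a configuration with no popular tangent direction. The third bounds the energy of such a configuration.

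\paragraph{Step 1: Random charts.}
Fix $\eps\in[N^{-1/2},1]$. Let $G$ be a standard Gaussian $d\times D$ matrix, and let $G_u=G(I-uu^\top)$. Define
\[
\kappa(x,y)=R^{-d}\,\PP\big(J(G_u,\tT_x)\le2\eps,\ J(G_u,\tT_y)\le2\eps\big)
\]
if $R\ge\delta$, and $\kappa(x,y)=0$ otherwise. The \emph{energy} of $x$ is $e(x)=a\sum_{y\in Y}\kappa(x,y)$.

\begin{lemma}\label{lem:atlas}
Let $d\ge1$ and $\Theta\ge1$. The union of the sets $B_x$ with $x\in Y$ and $e(x)\le\Theta$ is covered by at most $C\Lambda\Theta\eps^{-1}\log N$ linear charts of distortion at most $\delta^{-2}$.
\end{lemma}

\begin{proof}
Let $A=GS$ and $\eta=\delta^{3/2}$. Call $y\in Y$ \emph{active} if $\|G\|\le N$ and $\eps/2\le J(G,\tT_y)\le\eps$. By Lemma \ref{lem:det}(a), this has probability at least $c\eps$. If $y$ is active, then $\|A\|\le N^2$ and the least singular value of $A$ on $T_y$ is at least $1/\pol$. So \eqref{eq:chord} gives
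\begin{equation}\label{eq:local}
|Aq-Aq'|\ge|q-q'|/\pol\qquad\text{for all }q,q'\in\M\cap B(y,2\delta^{1/4}).
\end{equation}

Fix $x\in Y$ with $e(x)\le\Theta$, and fix $z\in B_x$. Say that $y\in Y\setminus\{x\}$ \emph{blocks} $z$ if $y$ is active and $|Aq-Az|\le2\eta$ for some $q\in Q_y$. We estimate the number of blockers when $x$ is active.

Suppose first that $|x-y|\le\delta^{1/4}$. If $x$ is active and $y$ blocks $z$, then \eqref{eq:local} at $x$ gives $|q-z|\le\pol\eta\le\delta$. Hence $|y-z|\le3\delta$. There are at most $C$ such $y$.

Now suppose that $|x-y|>\delta^{1/4}$, so that $R\ge\delta^{1/4}/N\ge\delta$. Write $G=G_u+gu^\top$. The vector $g=Gu$ is standard Gaussian and independent of $G_u$. Assume that $x$ is active and $y$ blocks $z$. The identity
\[
Aq-Az=Rg+GS(q-y)-GS(z-x)
\]
shows that $R|g|\le\pol\delta$. Therefore $\|G-G_u\|=|g|\le\pol\delta^{3/4}$, and so
\begin{equation}\label{eq:event}
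\|G_u\|\le N,\qquad J(G_u,\tT_x)\le2\eps,\qquad J(G_u,\tT_y)\le2\eps .
\end{equation}
In the last two terms of the identity, replace $G$ by $G_u$ and $q-y$ by $\Pi_y(q-y)$. The error is at most $\pol\delta^{7/4}\le\eta$. Thus $Rg$ lies within $3\eta$ of the ellipsoid
\[
G_uS(z-x)-G_uS\big(T_y\cap B(0,2\delta)\big),
\]
which depends only on $G_u$. On the event \eqref{eq:event}, this neighborhood has volume at most
\[
C\delta^dJ(S,T_y)\,\eps+\pol\eta\delta^{d-1}\le C\delta^dJ(S,T_y)\,\eps\le C\Lambda a\eps .
\]
Here we used $\eps J(S,T_y)\ge1/\pol$ and \eqref{eq:jac}. The density of $Rg$ is at most $R^{-d}$. Conditioning on $G_u$ gives
\[
\PP(x\text{ is active and }y\text{ blocks }z)\le C\Lambda a\eps\,\kappa(x,y).
\]
Summing over $y$, the expected number of blockers of $z$, given that $x$ is active, is at most $m=C\Lambda\Theta$. We may take $m\ge1$.

Now \emph{select} each active point independently with probability $1/(2m)$. Define the open set
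\[
U=\bigcup_{x\text{ selected}}\big\{q\in Q_x:\ \dist(Aq,AQ_y)>\eta\text{ for every selected }y\ne x\big\}.
\]
Two points in the same member of this union satisfy \eqref{eq:local}. Two points in different members have images more than $\eta$ apart. Since $\diam(\M)\le N$, the set $U$ is the domain of a linear chart of distortion at most $\pol/\eta\le\delta^{-2}$.

For $x$ and $z$ as above, with probability at least $c\eps/m$ the point $x$ is selected and no blocker of $z$ is selected. In that case $U\supset\M\cap B(z,\delta^2)$, because $\|A\|\delta^2<\eta$. Let $z$ range over a $\delta^2$-net of each relevant $B_x$. This involves at most $CN\delta^{-2d}$ points in total. By a union bound, $Cm\eps^{-1}\log N$ independent copies of $U$ cover all these $B_x$ with positive probability.
\end{proof}

\paragraph{Step 2: Squeezing.}
Let $\Gamma=(6\cdot2^d)^2$. Call a configuration \emph{spread} if
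\begin{equation}\label{eq:spread}
\mu\{y\in Y:\dist(v,\tT_y)\le\rho\}\le\Gamma\rho V\qquad\text{for all unit vectors }v\text{ and all }\rho\ge V^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:squeeze}
Let $X\subset\N$ be nonempty, and let $V_0=\max(1,a_0|X|)$. There is a spread configuration with $Y\subset X$, $V\le V_0$ and
\[
\frac{\Lambda\sqrt V}{|Y|}\le\frac{\Lambda_0\sqrt{V_0}}{|X|}.
\]
\end{lemma}

\begin{proof}
Start from $(X,I,a_0,\Lambda_0)$. Suppose that the current configuration violates \eqref{eq:spread} at $(v,\rho)$. Let $Y'$ be the set on the left of \eqref{eq:spread}, and let $f=|Y'|/|Y|$. Then $\Gamma\rho<f\le1$. Also $V\ge\rho^{-2}>1$, so $V=a|Y|$. Define
\[
S'=2\big(I-(1-\rho)vv^\top\big)S,\qquad a'=\rho a/3,\qquad\Lambda'=\sqrt\Gamma\,\Lambda .
\]

The preimage of a ball of radius $r$ under $S'S^{-1}$ is an ellipsoid with one semiaxis $r/(2\rho)$ and all others $r/2$. It is covered by at most $3/\rho$ balls of radius $r$ centered on its long axis. So \eqref{eq:frost} persists. For $y\in Y'$, put $\sigma=\dist(v,\tT_y)\le\rho$. Then
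\[
J(S'S^{-1},\tT_y)=2^d\sqrt{\sigma^2+\rho^2(1-\sigma^2)}\le2^{d+1}\rho .
\]
So \eqref{eq:jac} persists.

The new value of $V$ is $V'=\max(1,\rho fV/3)$. From $\rho<f/\Gamma$ and $1\le\rho^2V$ we obtain
\[
V'\le f^2V/\Gamma\qquad\text{and}\qquad V'\le\rho V .
\]
The first inequality says that $\Lambda\sqrt V/|Y|$ does not increase. By the second, the values $\rho_1,\dots,\rho_j$ used in any $j$ successive steps satisfy $\prod_i\rho_i\ge1/V_0\ge1/N$. Each $\rho_i$ is at most $1/2$, so $2^j\le N$. Hence the process stops, and the singular values of $S$ stay in $[1/N,N]$ throughout.
\end{proof}

\paragraph{Step 3: The incidence bound.}

\begin{lemma}\label{lem:energy}
Let $d\ge2$. For a spread configuration with $V\le N$, and for $\eps=V^{-1/2}$,
\[
\sum_{x\in Y}e(x)\le C|Y|\log^4N .
\]
\end{lemma}

\begin{proof}
We must show that $\iint\kappa\,d\mu\,d\mu\le C\mu(Y)\log^4N$. Since $\kappa$ is symmetric, it suffices to consider ordered pairs with $w:=w(x,y)\le w(y,x)$. By \eqref{eq:tube}, those with $w\le1/2$ contribute at most $C\mu(Y)\log N$.

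Suppose that $w>1/2$. Let $\overline T_x,\overline T_y$ be the projections of $\tT_x,\tT_y$ to $u^\perp$. Let $\theta$ be their gap, which is also the gap between $\tT_x+\RR u$ and $\tT_y+\RR u$. We have
\[
J(G_u,\tT_x)=\frac{w(y,x)}R\,J(G,\overline T_x),\qquad J(G_u,\tT_y)=\frac{w(x,y)}R\,J(G,\overline T_y).
\]
The two parts of Lemma \ref{lem:det}, together with $R\ge w>1/2$ and $d\ge2$, give
\begin{equation}\label{eq:kappa}
\kappa(x,y)\le\frac{C\eps}{R^{d-1}w}\qquad\text{and}\qquad
\kappa(x,y)\le\frac{C\eps^2\log N}{R^{d-2}w^2\theta}\le\frac{C\eps^2\log N}{w\theta}.
\end{equation}
The second bound is vacuous if $\theta=0$.

Round $R$, $w$ and $\max(\theta,\eps)$ up to powers of two $r$, $s$ and $t$. Then $r\ge s\ge1$ and $t\ge\eps$. This divides the pairs into $O(\log^3N)$ classes. On the class $\mathcal E$ with parameters $(r,s,t)$,
\[
\kappa\le C\log N\,\min\Big(\frac{\eps}{r^{d-1}s},\ \frac{\eps^2}{st}\Big).
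\]
When $\theta<\eps$, this follows from the first bound in \eqref{eq:kappa} alone. It therefore suffices to prove
\begin{equation}\label{eq:incidence}
(\mu\times\mu)(\mathcal E)\le C\mu(Y)\big(r^{d-1}s\sqrt V+stV\big).
\end{equation}

For $(x,y)\in\mathcal E$ write
\[
Sx-Sy=h_{xy}+w(x,y)\,n_{xy},
\]
where $h_{xy}\in\tT_y$ and $n_{xy}$ is a unit vector orthogonal to $\tT_y$. Since $\theta\le t$, every unit vector of $\tT_x$ is within $t$ of $\tT_y\oplus\RR n_{xy}$. Because $d\ge2$, we can choose a unit vector $\xi_{xy}\in\tT_x$ orthogonal to $n_{xy}$. It satisfies $\dist(\xi_{xy},\tT_y)\le t$.

Let $\rho=8st$. Call a triple $(x,y,y')$ \emph{rigid} if $(x,y),(x,y')\in\mathcal E$ and $\dist(\xi_{xy'},\tT_y)>\rho$. We claim that
\begin{equation}\label{eq:rigid}
\mu\{x:(x,y,y')\text{ is rigid}\}\le C(rs)^d\qquad\text{for all }y,y'.
\end{equation}
Indeed, for a rigid triple we have two decompositions
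\[
\xi_{xy'}=h+\lambda n_{xy}+\omega=h'+\omega',\qquad h\in\tT_y,\quad h'\in\tT_{y'},\quad|\omega|,|\omega'|\le t .
\]
Rigidity forces $|\lambda|\ge\rho-t\ge7st$. Hence $n_{xy}$ is within $2/(7s)$ of $F=\tT_y+\tT_{y'}$, and $w(x,y)n_{xy}$ is within $2/7$ of $F$. The projection of the latter vector to $F$ has length at most $s$. It lies in $F\cap\tT_y^\perp$, which has dimension at most $d$. So $Sx$ is within $2/7$ of
\[
Sy+\big(\tT_y\cap B(0,r)\big)+\big(F\cap\tT_y^\perp\cap B(0,s)\big).
\]
This neighborhood depends only on $y,y'$ and is covered by $Cr^ds^d$ unit balls. Now \eqref{eq:rigid} follows from \eqref{eq:frost}.

Let $\Delta(x)=\mu\{y:(x,y)\in\mathcal E\}$, and let $Y_1=\{x:\Delta(x)\ge2\Gamma\rho V\}$. Points outside $Y_1$ contribute at most $C\mu(Y)stV$ to \eqref{eq:incidence}. If $x\in Y_1$ and $(x,y')\in\mathcal E$, apply \eqref{eq:spread} with $v=\xi_{xy'}$. It shows that the $y$ for which $(x,y,y')$ is rigid have measure at least $\Delta(x)/2$. Counting rigid triples in two ways gives
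\[
\frac12\int_{Y_1}\Delta^2\,d\mu\le C\mu(Y)^2(rs)^d .
\]
By the Cauchy--Schwarz inequality,
\[
\int_{Y_1}\Delta\,d\mu\le C\mu(Y)\sqrt V\,(rs)^{d/2}\le C\mu(Y)\sqrt V\,r^{d-1}s,
\]
where the last step uses $s\le r$ and $d\ge2$. This proves \eqref{eq:incidence}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Begin with $X=\N$. Given a nonempty $X$, take the configuration of Lemma \ref{lem:squeeze} and set $\eps=V^{-1/2}$. By Lemma \ref{lem:energy}, at least half of the points $x\in Y$ have $e(x)\le C\log^4N$. By Lemma \ref{lem:atlas}, their sets $B_x$ are covered by at most
\[
C\Lambda\sqrt V\log^5N\le C|Y|\,\frac{1+\sqrt{a_0|X|}}{|X|}\log^5N
\]
charts of distortion at most $\delta^{-2}$. Remove these points from $X$ and repeat.

Charge the charts of each round equally to the points removed in that round. The function $j\mapsto(1+\sqrt{a_0j})/j$ is decreasing, so the total number of charts is at most
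\[
C\log^5N\sum_{j=1}^{|\N|}\frac{1+\sqrt{a_0j}}j\le C\log^5N\,\big(\log N+\sqrt{a_0|\N|}\big)\le C\sqrt N\log^5N .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct a manifold of volume $O(n)$ that contains $n$ flat \emph{pages} in random position. We then show that one encoder--decoder pair can reconstruct only a small part of them.

\paragraph{A sparse embedding for $d\ge2$.}
Give $\M_0$ a Riemannian metric and multiply it by a large constant. On balls of radius $10$, normal coordinates are then $2$-bi-Lipschitz, and their transition maps have first and second derivatives bounded by $C$. Let $p_1,\dots,p_n$ be a maximal $1$-separated set, so that $n$ is comparable to the volume. Let $z_j$ be normal coordinates at $p_j$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Extending bump functions by zero, define
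\[
\psi_j=\chi(|z_j|)\prod_{i\ne j}\big(1-\chi(8|z_i|)\big),\qquad
\Phi=(\psi_j,\ \psi_jz_j)_{j=1}^n:\M_0\to\RR^{n(d+1)} .
\]
On the $j$th page $\{|z_j|\le1/8\}$, the $j$th block of $\Phi$ is $(1,z_j)$ and the other blocks vanish.

Let $p,q\in\M_0$, and let $p_j$ be a center nearest to $p$. Then $\psi_j(p)=1$. If $\psi_j(q)=0$, then $|\Phi(p)-\Phi(q)|\ge1$. Otherwise $|z_j(q)|\le2$, and so $|z_j(p)-z_j(q)|\le3|\Phi(p)-\Phi(q)|$. In both cases
\begin{equation}\label{eq:sep}
|\Phi(p)-\Phi(q)|\ge c\min(1,\dist(p,q)).
\end{equation}

\paragraph{A sparse embedding for $d=1$.}
Let $\M_0=\RR/n\mathbb Z$. Fix a smooth $\psi:\RR\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Define $\Phi:\M_0\to\RR^n$ by
\[
\Phi_j(p)=\psi(p-j)(2+p-j),
\]
using the representative of $p-j$ nearest to $0$. On the $j$th page $\{|p-j|\le1/4\}$, only $\Phi_j$ is nonzero, and it runs over $[7/4,9/4]$.

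To check \eqref{eq:sep}, label the two points so that $q=p-h$ with $h=\dist(p,q)$. Choose $j$ with $|p-j|\le1/2$. If $\Phi_j(q)=0$, then $\Phi_j(p)-\Phi_j(q)\ge3/2$. Otherwise $\Phi_j(q)\le\Phi_j(p)-h$.

\paragraph{Random compression.}
In both cases $\Phi$ and its first two derivatives are bounded by $C$. So $\Phi(q)-\Phi(p)$ is within $C\min(1,\dist(p,q))^2$ of the tangent space at $\Phi(p)$. By \eqref{eq:sep} and \eqref{eq:fed}, $\Phi$ is an embedding whose image has reach at least $c$. Moreover, every vector $\Phi(q)-\Phi(p)-t$ with $t$ tangent at $\Phi(p)$ has at most $\ell=\ell(d)$ nonzero coordinates.

Let $D=\lceil C\log n\rceil$. Let $F$ be a matrix with columns $g_i/\sqrt D$, where the $g_i$ are independent standard Gaussian vectors in $\RR^D$. By Bernstein's inequality, with probability $1-o(1)$ all entries of $F^\top F-I$ are at most $1/(2\ell)$ in absolute value. On this event $|g_i|\le n$ for all $i$, and
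\[
\tfrac12|v|^2\le|Fv|^2\le\tfrac32|v|^2\qquad\text{whenever $v$ has at most $\ell$ nonzero coordinates.}
\]
Set $\M=F\Phi(\M_0)$. By \eqref{eq:fed} it has reach at least $c$. Its volume is at most $Cn$ and its diameter is at most $C$. For large $N$ we can thus choose $n\ge cN$ so that $\M$ has size at most $N$. Distinct pages of $\M$ are at distance at least $1$. On each page, volume is comparable to Lebesgue measure in the page parameter.

Fix a linear encoder $\mathsf E$ and a Borel decoder $\mathsf D$. Absorbing a $d\times d$ matrix in the decoder, we may assume that $\mathsf E=\sqrt D\,A$, where $A$ has orthonormal rows. Let $Z_j$ be the set of parameters of the points $x$ of page $j$ with $|\mathsf D(\mathsf Ex)-x|<1/2$. Let $W_j\subset\RR^d$ be the set of their codes $\mathsf Ex$. Since the pages are $1$-separated, \emph{the sets $W_j$ are pairwise disjoint}. We show that with probability $1-o(1)$, simultaneously for all $\mathsf E$ and $\mathsf D$,
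\begin{equation}\label{eq:capacity}
\sum_j\vol(Z_j)\le\begin{cases}C\sqrt n,&d\ge2,\\ C\log n,&d=1.\end{cases}
\end{equation}

\paragraph{Case 1: $d\ge2$.}
On page $j$ the code is $b_j+L_jz$ for $|z|\le1/8$. For fixed $A$, the pairs $(b_j,L_j)\in\RR^d\times\RR^{d\times d}$ are independent and standard Gaussian. Put $r_j^2=|b_j|^2+\|L_j\|_{\mathrm{Frob}}^2$. Call page $j$ \emph{$\alpha$-thin} for $A$ if
\[
|\det L_j|\le\alpha(1+r_j^2)^d .
\]
The variable $\omega_j=\det(L_j/r_j)$ is independent of $r_j$. By Lemma \ref{lem:det}(a),
\[
\PP(|\omega_j|\le t)\,\PP(r_j\le1)\le\PP(|\det L_j|\le t)\le Ct .
\]
Hence a page is $\alpha$-thin with probability at most $C\alpha\,\EE[(1+r_j^2)^dr_j^{-d}]\le C\alpha$. The expectation is finite because $r_j$ is a chi variable with $d^2+d>d$ degrees of freedom. By Chernoff's bound, at most $C\sqrt n$ pages are $2n^{-1/2}$-thin for a fixed $A$, except with probability $e^{-\sqrt n}$.

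The matrices $A$ have an $n^{-d-3}$-net in operator norm with at most $\exp(C\log^2n)$ elements. Since $|g_i|\le n$, passing to the nearest net point changes $\det L_j$ and $r_j^2$ by at most $Cn^{-3}$. So a page that is $n^{-1/2}$-thin for $A$ is $2n^{-1/2}$-thin for that net point. By a union bound, with probability $1-o(1)$ every $A$ has at most $C\sqrt n$ pages that are $n^{-1/2}$-thin. These contribute at most $C\sqrt n$ to \eqref{eq:capacity}.

On any other page, every code $y$ satisfies $1+|y|^2\le2(1+r_j^2)$. Therefore
\[
\vol(Z_j)=\int_{W_j}\frac{dy}{|\det L_j|}\le2^d\sqrt n\int_{W_j}\frac{dy}{(1+|y|^2)^d}.
\]
The sets $W_j$ are disjoint and the last integrand is integrable on $\RR^d$. This proves \eqref{eq:capacity}.

\paragraph{Case 2: $d=1$.}
On page $j$ the code is $a_js$, where $a_j=Ag_j$ and $s\in[7/4,9/4]$. Take an $n^{-6}$-net of the unit sphere of $\RR^D$ with at most $(3n^6)^D$ points. The probability that some net point has $2D$ indices with $|a_j|\le2n^{-5}$ is at most
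\[
(3n^6)^D\,n^{2D}\,(2n^{-5})^{2D}=(12/n^2)^D .
\]
So with probability $1-o(1)$, every $A$ has fewer than $2D$ indices with $|a_j|\le n^{-5}$. These contribute $O(\log n)$. For the other indices,
\[
W_j\subset\{n^{-5}\le|y|\le3n\}\qquad\text{and}\qquad\vol(Z_j)\le\frac94\int_{W_j}\frac{dy}{|y|}.
\]
Disjointness again gives \eqref{eq:capacity}.

\paragraph{End of the proof.}
The pages have total volume at least $cn$. By \eqref{eq:capacity}, if $k$ is as in the theorem, then at least half of this volume has error at least $1/2$ under all $k$ pairs. Since $\vol(\M)\le Cn$ and $\diam(\M)\le C$, the first assertion follows.

For the last assertion, consider a linear chart of distortion at most $L$. Choose one of its points on each page that it meets. Their projections are $1/L$-separated and lie in a $d$-dimensional ball of radius $C$. So the chart meets at most $CL^d$ pages. \qed

\subsection{Proof of Theorem \ref{thm:curves}}\label{app:curves}

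The lower bound is contained in Theorem \ref{thm:lower}. For the upper bound we let one chart use $\log N$ different scales of the derivative.

Let $X\subset\N$ satisfy $W:=\delta|X|\ge\sqrt N$. We claim that one linear chart of distortion at most $\delta^{-2}$ contains $Q_x$ for at least $c\delta^{-1}\log N$ points $x\in X$.

Let $G$ be a standard Gaussian row vector. Put $J_x=J(G,T_x)$ and $\eps=N^{-1/4}$, and let $\gamma\in(0,1)$ be a small constant. Given $G$, select each $x\in X$ with $\eps\le J_x\le1$ independently with probability $\gamma/(WJ_x)$. The number
\[
H=\EE\big[J_x^{-1};\ \eps\le J_x\le1\big]
\]
does not depend on $x$ and is comparable to $\log N$. The expected number of selected points is $\gamma H/\delta$. Call an ordered pair of distinct selected points $(x,y)$ a \emph{conflict} if $|G(x-y)|\le7\delta J_x$. Let $w=\dist(x-y,T_y)$.

Suppose first that $w>1/2$. Let $\nu$ be the unit vector along the component of $x-y$ normal to $T_y$. Condition on the restriction of $G$ to $\nu^\perp$, which fixes $J_y$. In terms of the remaining variable $g=G\nu$, we have $G(x-y)=w(g-g_0)$ for some $g_0$, and $J_x=J_x(g)$ is $1$-Lipschitz. A conflict requires $|g-g_0|\le14\delta J_x(g)$. On this set, $J_x(g)$ is within a factor of $2$ of $J_x(g_0)$. So the set has length at most $56\delta J_x(g_0)$, and the integral of $1/J_x$ over it is at most $C\delta$. The probability of a conflict is therefore at most $C\delta H(\gamma/W)^2$. Summed over all such pairs, this is at most $C\gamma^2H/\delta$.

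If $w\le1/2$, the probability of a conflict is at most
\[
\Big(\frac\gamma{W\eps}\Big)^2\,\PP\big(|G(x-y)|\le7\delta\big)\le C\Big(\frac\gamma{W\eps}\Big)^2\frac\delta{|x-y|}.
\]
Apply \eqref{eq:tube} to the configuration $(X,I,a_0,\Lambda_0)$. Since $W\eps^2\ge1$, these pairs also contribute at most $C\gamma^2H/\delta$.

For small $\gamma$, the expected number of selected points minus the expected number of conflicts is at least $c\delta^{-1}\log N$. The event $\|G\|>N$ contributes at most $|X|e^{-N}$ to this. So for some $G$ with $\|G\|\le N$, deleting one point of each conflict leaves at least $c\delta^{-1}\log N$ points.

For each remaining $x$, the estimates \eqref{eq:fed} and \eqref{eq:chord} show that $GQ_x$ lies within $3\delta J_x$ of $Gx$, and that $G$ has lower Lipschitz constant $\eps/2$ on $Q_x$. Since no conflict remains, the images $GQ_x$ are $\delta\eps$-separated. The union of these $Q_x$ is the required chart.

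Starting with $X=\N$, apply the claim repeatedly and remove the covered points. Since $|\N|\le CN/\delta$, after at most $CN/\log N$ steps we have $\delta|X|<\sqrt N$. For the configuration $(X,I,a_0,\Lambda_0)$ and $\eps=1$, every point now has energy at most
\[
a_0\sum_{y\in X\setminus\{x\}}|x-y|^{-1}\le C\log N+\sqrt N .
\]
Lemma \ref{lem:atlas} covers the remaining sets $B_x$ with $C\sqrt N\log N$ further charts. \qed

\subsection{Proof of Theorem \ref{thm:extra}}\label{app:extra}

For $x\in\N$, let $\Sigma_x$ consist of the unit vectors of $T_x$ and the directions of all chords of $\M$ from $x$. This set has a $C\delta$-net with at most $CN\delta^{-d}\log(1/\delta)$ points. Indeed, chords shorter than $\delta$ have directions within $C\delta$ of $T_x$. For lengths in $[r,2r]$ with $\delta\le r\le1$, use a $\delta r$-net of $\M\cap B(x,2r)$. For longer chords use $\N$.

Next let $x'\in Q_x$ and $y\in\M$, with $r=|y-x'|>0$. We claim that the direction of $y-x'$ is within $C\delta$ of $\Sigma_x$. If $r\le2\delta$, this follows from \eqref{eq:chord}. Otherwise \eqref{eq:chord} shows that $t=\Pi_y(x-x')$ differs from $x-x'$ by at most $Cr\delta$. By \eqref{eq:std} there is $y'\in\M$ within $\delta^2$ of $y+t$. Then $|(y'-x)-(y-x')|\le Cr\delta$, which proves the claim.

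Thus the directions of all chords starting in $Q_x$ lie within $C_1\delta$ of a set $\Sigma_x'$ of at most $CN\delta^{-d}\log(1/\delta)$ unit vectors, for some $C_1=C_1(d)\ge1$. Let $G_0,\dots,G_d$ be independent standard Gaussian $(d+1)\times D$ matrices. Call $x$ \emph{bad} for $G_i$ if $|G_iv|\le2C_1N\delta$ for some $v\in\Sigma_x'$. For a single $v$ this has probability at most $\pol\delta^{d+1}$, so $x$ is bad with probability at most $\pol\delta\log(1/\delta)$. The probability that some $x\in\N$ is bad for all $d+1$ matrices is at most
\[
CN\delta^{-d}\big(\pol\delta\log(1/\delta)\big)^{d+1}<\tfrac12 .
\]
Choose the matrices so that this does not happen and all $\|G_i\|\le N$. Let $U_i$ be the union of the sets $Q_x$ with $x$ not bad for $G_i$. These open sets cover $\M$, and $|G_i(y-x')|\ge N\delta|y-x'|$ for all $x'\in U_i$ and $y\in\M$. The projection onto the row space of $G_i$ therefore has lower Lipschitz constant at least $\delta$ on $U_i$. \qed

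\end{document}
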